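# Only Gaussian Modes Resist Skew Acceleration of Parallel Langevin Chains

Claude

*Autonomous unpublished manuscript*

**Abstract:** Parallel Langevin chains can be coupled through a skew-symmetric matrix without changing their target distribution. The coupling never lowers the convergence rate, but the known general criterion for a strict improvement requires the first eigenfunctions of the generator. We determine all cases without improvement, for non-convex potentials and any non-degenerate coupling. In particular, the memory-efficient coupling $J_0\otimes I_d$ fails if and only if the target has an independent Gaussian factor that carries a slowest mode. For log-concave targets we also determine the size of the gain. At unit coupling strength, the relative gain is comparable to $1-m_0\|C\|$ with dimension-free constants, where $m_0$ is the spectral gap and $C$ is the covariance. Finally, we find exactly how many chains are needed for one fixed matrix to accelerate every target except the isotropic Gaussians. In even dimension $d$, the number is $\max\{2,d/2\}$.

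**Keywords:** Langevin dynamics; non-reversible dynamics; ensemble sampling; spectral gap; characterization of Gaussian distributions

## 1. Introduction

Langevin dynamics (LD) underlies many gradient-based methods for sampling from a posterior distribution. Multiplying its drift by $I+\alpha J$, with $J$ skew-symmetric, preserves the target and never lowers the convergence rate [1]. Deciding whether the rate increases is harder. The criterion in [1] is stated in terms of the first eigenspace of the generator, which is unknown for most targets.

Futami, Iwata, Ueda and Sato [2] studied how to choose $J$ for $N$ parallel chains. To save memory, they proposed $J=J_0\otimes I_d$ with an $N\times N$ skew matrix $J_0$. They argued from the eigenvalues of the perturbed Hessian that a random nonsingular $J_0$ ensures acceleration ([2], Lemma 1).

That argument fails for a Gaussian target with precision matrix $H$. The perturbed Hessian is $(I+\alpha J_0)\otimes H$, and the real parts of its eigenvalues do not depend on $\alpha$. The matrix $J_0\otimes I_d$ couples a slow direction only to copies of itself, so any gain must come from the nonlinearity of the drift. This raises the question studied here: *which targets are accelerated by coupling them to copies of themselves, and by how much?*

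**Contribution 1:** We prove that Gaussian factors are the only obstruction to accelerating an ensemble (Theorem 1). No convexity is needed. The result is specific to ensembles: for a single chain, there are targets without Gaussian factors that no skew matrix accelerates.

**Contribution 2:** We find the exact condition on $N$ and $d$ under which one matrix accelerates all targets other than the isotropic Gaussians (Theorem 2). We also give explicit matrices of this kind that need not be stored.

**Contribution 3:** We give explicit bounds on the gain from $J_0\otimes I_d$ (Theorems 3 and 4). For convex potentials, well-conditioned $J_0$ and $\alpha$ of order one, the bounds match up to constants independent of the target, $d$ and $N$.

**Notations:** $|\cdot|$ is the Euclidean norm, $\|\cdot\|_F$ is the Frobenius norm, and $x\cdot y=\sum_l x_ly_l$. We write $\mathbb E$ for the expectation under the stationary measure. For complex functions and vector fields, $\langle\Phi,F\rangle=\mathbb E[\overline\Phi\cdot F]$ and $\|F\|^2=\langle F,F\rangle$. For matrices and operators, $\|\cdot\|$ is the operator norm.

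## 2. Preliminaries

### 2.1. Skew Parallel LD

The target is $d\pi\propto e^{-U}dx$ on $\mathbb R^d$, with the inverse temperature absorbed into $U$. We use the smoothness and dissipativity conditions of [2] throughout.

**Assumption 1.** *(Smoothness) $U$ is twice continuously differentiable and $\nabla^2U$ is bounded.*

**Assumption 2.** *(Dissipativity) There are $c_1>0$ and $c_2\ge0$ with $x\cdot\nabla U(x)\ge c_1|x|^2-c_2$ for all $x$.*

Both conditions survive translations, so we take $\pi$ to have mean zero. Its covariance matrix is denoted by $C$.

Let $U^{\otimes N}(x)=\sum_{j=1}^NU(x_j)$, and let $J$ be a real skew $dN\times dN$ matrix with $d\times d$ blocks $J_{jk}$. Skew parallel LD (S-PLD) is

$$dX_t=-(I+\alpha J)\nabla U^{\otimes N}(X_t)\,dt+\sqrt2\,dw_t,\qquad \alpha>0. \tag{1}$$

Its stationary measure is $\pi^{\otimes N}$. Only the product $\alpha J$ matters, so in all estimates we normalize $\|J\|\le1$. We write

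$$\theta:=\frac{\alpha^2}{1+\alpha^2}.$$

### 2.2. Spectral Gap and Convergence Speed

Let $L=-\Delta+\nabla U\cdot\nabla$, and use the same symbol for the operator built from $U^{\otimes N}$. Both have discrete spectrum and the same smallest positive eigenvalue $m_0$. This is the best constant in the Poincaré inequality $m_0\mathrm{Var}(f)\le\|\nabla f\|^2$.

Under Equation (1), densities relative to $\pi^{\otimes N}$ evolve by $e^{-tL_\alpha}$, where

$$L_\alpha F=LF+\alpha\nabla U^{\otimes N}\cdot J\nabla F,\qquad \langle\Phi,L_\alpha F\rangle=\langle\nabla\Phi,(I+\alpha J)\nabla F\rangle. \tag{2}$$

Let $P_t$ be the restriction of $e^{-tL_\alpha}$ to mean-zero functions, and let $\mu_t$ be the law of $X_t$. Then $\|P_t\|^2$ is the best constant in

$$\chi^2(\mu_t\|\pi^{\otimes N})\le\|P_t\|^2\,\chi^2(\mu_0\|\pi^{\otimes N}).$$

We always have $\|P_t\|\le e^{-m_0t}$, with equality for independent chains. The convergence rate is

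$$m(\alpha,J):=-\lim_{t\to\infty}t^{-1}\log\|P_t\|\ \ge m_0 .$$

We say that $J$ *accelerates* $\pi$ if $m(\alpha,J)>m_0$ for every $\alpha>0$. The Dirichlet form does not depend on $J$, so a better rate necessarily comes with a prefactor larger than one [1].

### 2.3. Slow Gaussian Factors

The Poincaré inequality for linear functions gives $m_0C\preceq I$. Define the *Gaussian deficit* and the *slow Gaussian subspace* by

$$\delta:=1-m_0\|C\|\in[0,1),\qquad G:=\ker(I-m_0C). \tag{3}$$

A vector $v$ lies in $G$ exactly when $v\cdot x$ gives equality in the Poincaré inequality. This means $L(v\cdot x)=m_0\,v\cdot x$, that is,

$$v\in G\iff v\cdot\nabla U(x)=m_0\,v\cdot x\quad\text{for all }x. \tag{4}$$

Hence $\pi$ is the product of $\mathcal N(0,m_0^{-1}I)$ on $G$ and a measure on $G^\perp$. Thus $\delta=0$ means that a slowest mode is an independent Gaussian coordinate, and $G=\mathbb R^d$ means that $\pi$ is an isotropic Gaussian. This characterization goes back to Borovkov and Utev [3] and Chen and Lou [4].

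## 3. Theoretical Analysis of Strict Acceleration

In this section, we classify the pairs $(\pi,J)$ for which acceleration fails and use the classification to choose $J$.

### 3.1. Characterization by the Slow Gaussian Subspace

We require that every direction of every chain interacts with some other chain.

**Assumption 3.** *(Non-degenerate coupling) $N\ge2$, and $\bigcap_{k\ne j}\ker J_{kj}=\{0\}$ for every $j$.*

For $a=(a_1,\dots,a_N)\in(\mathbb C^d)^N$, let $\mathcal S(a)\subset\mathbb R^d$ be the span of the $2N$ vectors $\mathrm{Re}\,a_j$ and $\mathrm{Im}\,a_j$.

**Theorem 1.** *Under Assumptions 1–3, the following alternative holds.*

*(i) If $J$ has an eigenvector $a$ with $\mathcal S(a)\subset G$, then $\|P_t\|=e^{-m_0t}$ for all $\alpha$ and $t$. This part does not need Assumption 3.*

*(ii) Otherwise, there is $c=c(U,J)>0$ such that, for all $\alpha>0$ and $t\ge0$,*

$$\|P_t\|\le5\,e^{-m_0(1+c\theta)t}.$$

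The proof is in Appendix C. The matrix $J_0\otimes I_d$ leaves $G^N$ invariant, so it has an eigenvector as in (i) exactly when $G\neq\{0\}$. This answers the first part of our question.

**Corollary 1.** *Suppose that $J_0$ has no zero column. Then $J_0\otimes I_d$ accelerates $\pi$ if and only if $\delta>0$.*

Neither randomness nor invertibility of $J_0$ affects whether acceleration occurs.

The proof of Theorem 1 shows that, without acceleration, the gradient of a first eigenfunction is an affine function of $\nabla U$. Linear functions have this property, but so do $U$ itself and the potentials of independent components of $\pi$. The next lemma rules out all nonlinear candidates.

**Lemma 1.** *Let $f$ be a real eigenfunction on $\mathbb R^d$ with $Lf=\lambda f$ and $\lambda>0$. Suppose that $\nabla f=a+B\nabla U$ for a constant vector $a$ and a constant matrix $B\ne0$. Then $\lambda\ge2m_0$.*

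See Appendix B for the proof. The factor $2$ is attained by $f=|x|^2-d$ for the standard Gaussian.

### 3.2. Comparison with a Single Chain

For $N=1$, there are further obstructions, and randomizing $J$ does not remove them.

**Proposition 1.** *For each $d\ge2$, there is a target satisfying Assumptions 1 and 2, with no Gaussian factor, that is not accelerated by any $d\times d$ skew matrix.*

The example, given in Appendix D, has two concentric wells. By Corollary 1, two coupled chains do accelerate it.

### 3.3. Choosing J for All Targets

Call $J$ *universal* if it accelerates every target satisfying Assumptions 1 and 2, except the isotropic Gaussians. The exception is unavoidable by Theorem 1(i).

**Theorem 2.** *A universal $dN\times dN$ skew matrix exists if and only if $N\ge2$ and*

$$N\ge d/2\quad\text{when $dN$ is even},\qquad N\ge d\quad\text{when $dN$ is odd}. \tag{5}$$

*In that case, Lebesgue-almost every skew matrix is universal.*

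A generic matrix takes $\mathcal O(d^2N^2)$ memory, which the following construction avoids. Let $S_n$ be the $n\times n$ matrix with entries $(S_n)_{jk}=\mathrm{sign}(k-j)$. Put $b=2$ for even $d$ and $b=1$ for odd $d$. Let $R$ be the diagonal matrix whose entry for coordinate $l$ of chain $j$ is $+1$ if $l\le bj$ and $-1$ otherwise.

**Proposition 2.** *If $N\ge\max\{2,d/b\}$ and $\eta$ is a real transcendental number, then*

$$J=R\,(S_N\otimes I_d+\eta\,I_N\otimes S_d)\,R$$

*is universal.*

Using cumulative sums, this matrix can be applied in $\mathcal O(dN)$ operations. For even $d$, it works with the smallest possible number of chains. Both proofs are in Appendix E.

## 4. Quantitative Evaluation of the Memory-Efficient Coupling

The constant in Theorem 1 comes from compactness. In this section, we give explicit constants for $J=J_0\otimes I_d$ with $\|J_0\|\le1$. Let $s$ be the smallest singular value of $J_0$.

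### 4.1. Guaranteed Gain

Choose $\kappa\ge0$ with $\nabla^2U\succeq-\kappa I$. Let $q$ be the smallest constant such that $\mathrm{Var}_\pi(\frac12x\cdot Hx)\le q^2\|H\|_F^2$ for all symmetric $H$.

**Theorem 3.** *Under Assumptions 1 and 2, for all $\alpha>0$ and $t\ge0$,*

$$\|P_t\|\le5\exp\Big(-m_0\Big(1+\frac{\theta s^4\delta_*}{600}\Big)t\Big), \tag{6}$$

*where one may take either*

*(a) $\delta_*=\delta-\kappa\|C\|$, or*

*(b) $\delta_*=\delta/(3+3\kappa\|C\|)$, provided that $4q^2m_0(m_0+\kappa)\le1$.*

See Appendix F for the proof. For convex potentials, case (a) gives $\delta_*=\delta$. Case (b) is intended for multimodal targets, where $m_0$ is very small.

### 4.2. Optimality

The deficit $\delta$ also limits the gain, with or without convexity.

**Theorem 4.** *Under Assumptions 1 and 2, with $\tau=(1+\alpha^2)\delta m_0t$,*

$$\|P_t\|\ge\frac{1-\tau}{1+\tau}\,e^{-m_0t}. \tag{7}$$

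The proof is in Appendix G. To compare the two bounds, let

$$T:=\inf\{t\ge0:\ \|P_t\|\le\tfrac12e^{-m_0t}\}.$$

This is the time S-PLD needs to gain a factor of two over independent chains. We regard $1/(m_0T)$ as the relative gain. Theorems 3 and 4 give the following.

**Corollary 2.** *If $U$ is convex, then*

$$\frac{\theta s^4}{1400}\,\delta\ \le\ \frac1{m_0T}\ \le\ 3(1+\alpha^2)\,\delta .$$

*In particular, for orthogonal $J_0$ and $\alpha=1$, the relative gain lies between $\delta/2800$ and $6\delta$.*

## 5. Related Work

### 5.1. Relation to Non-Reversible Methods

The closest general result is due to Hwang, Hwang-Ma and Sheu [1]. They proved that the gap is unchanged exactly when the added drift leaves a nonzero subspace of the first eigenspace invariant. Theorem 1 solves this condition for ensembles and reduces it to linear algebra on $G$.

Optimal matrices are known for a given Gaussian target [5,6], and the choice of $J$ for the discretized algorithm is studied in [7]. Beyond Gaussian targets, there are precise results in the limits of large drift [8] and low temperature [9]. Theorem 2 concerns one matrix for all targets, and Theorems 3 and 4 are non-asymptotic.

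Our upper bounds on $\|P_t\|$ use Wei's resolvent theorem [10], which Eberle and Lörler [11] have applied to relaxation times of non-reversible processes. The test function in Appendix F and its estimate by Bochner's formula are modeled on hypocoercivity arguments for underdamped dynamics [12,13]. Here the positions of the other chains take the place of the velocity.

### 5.2. Relation to Ensemble Methods

Ohzeki and Ichiki [14] introduced the coupling $J_0\otimes I_d$ for two chains. Skew-coupled ensembles were developed for Bayesian inference in [15,2]. These works give the inequality $m(\alpha,J)\ge m_0$ and numerical evidence of a gain, but do not identify the targets for which equality holds. Chains can also be coupled through their noise [16,17], which leaves the law of each chain unchanged.

### 5.3. Relation to Gaussian Rigidity

Lemma 1 leads to a logarithmic Schrödinger equation with additional linear terms. Without those terms, its positive decaying solutions are known to be Gaussian [18,19]. We give a direct argument for the version we need and claim no novelty for that classification.

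## 6. Examples

The following examples are worked out analytically.

### 6.1. Bayesian Logistic Regression

Let $U(x)=\frac\lambda2|x|^2+\sum_{k=1}^n\log(1+e^{-z_k\cdot x})$ with $\lambda>0$ and $z_k\ne0$. Then

$$v\cdot\nabla^2U(x)v=\lambda|v|^2+\sum_kp_k(x)(z_k\cdot v)^2,$$

where each $p_k$ is positive and tends to zero along generic rays. For $v\in G$, the left side is constant by Equation (4), so $v$ is orthogonal to all $z_k$.

Conversely, any such $v\ne0$ gives an eigenfunction $v\cdot x$ with eigenvalue $\lambda$. Strong convexity gives $m_0\ge\lambda$ [20], so $v\in G$. Thus the coupling in Corollary 1 accelerates this posterior *if and only if the data span $\mathbb R^d$*. It never does so when $n<d$, whereas a universal matrix always does.

### 6.2. Multimodal Targets

Let $U=\beta U_0$, where $U_0$ satisfies Assumptions 1 and 2 and has several global minimizers, all non-degenerate. As $\beta\to\infty$, both $\|C\|$ and $q$ stay bounded, and $\kappa=\mathcal O(\beta)$. A test function taking different constant values near the minimizers shows that $m_0$ is exponentially small. Theorem 3(b) therefore gives $m(\alpha,J)\ge m_0(1+c\,\theta s^4/\beta)$ for large $\beta$, with $c>0$ independent of $N$ and $\alpha$. We do not claim that the factor $1/\beta$ is sharp.

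## 7. Conclusions

For non-degenerately coupled Langevin chains, only a slow Gaussian factor can prevent skew acceleration. For the memory-efficient coupling and a convex potential, the deficit $1-m_0\|C\|$ determines the gain up to constants. With enough chains, one explicit matrix accelerates every target that can be accelerated.

These results concern continuous time and do not include discretization error. The bounds of Corollary 2 do not match in their dependence on $\alpha$ and $s$. For non-convex targets where Theorem 3 gives no gain, the constant in Theorem 1 remains non-explicit.

## Appendix A. Additional Backgrounds

### Appendix A.1. Standard Facts

By Assumption 2, $U$ grows at least quadratically. Integration by parts gives

$$\mathbb E\nabla U=0,\qquad\mathbb E[x\nabla U^\top]=I,\qquad\mathbb E\nabla^2U=\mathbb E[\nabla U\nabla U^\top]\succ0. \tag{A1}$$

For real $f\in C_c^\infty$, it also gives

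$$\mathbb E[(x\cdot\nabla U-d)f^2]=2\,\mathbb E[f\,x\cdot\nabla f]. \tag{A2}$$

Thus the $H^1(\pi)$ norm controls $\||x|f\|$, and $H^1(\pi)$ embeds compactly in $L^2(\pi)$. The same holds for $\pi^{\otimes N}$.

We define $L_\alpha$ by the closed sectorial form in Equation (2). Then $P_t$ is analytic, and $L_\alpha-m_0$ is m-accretive on mean-zero functions.

Bochner's formula [20], extended from the core $C_c^\infty$, gives

$$\mathbb E\|\nabla^2u\|_F^2\le\|Lu\|^2+\kappa\|\nabla u\|^2,\qquad u\in\mathrm{Dom}(L). \tag{A3}$$

We use the following result, with its prefactor rounded up to $5$.

**Theorem A1** ([10], Theorem 1.3). *Let $A$ be an m-accretive operator on a complex Hilbert space. Suppose that $\|(A-\mathrm i\omega)F\|\ge\Psi\|F\|$ for all $\omega\in\mathbb R$ and $F\in\mathrm{Dom}(A)$. Then $\|e^{-tA}\|\le5e^{-\Psi t}$ for all $t\ge0$.*

### Appendix A.2. Reduction to Additive Functions

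In this subsection and in Appendices C, F and G, we rescale space and time so that $m_0=1$. This replaces $(C,\kappa,q)$ by $(m_0C,\kappa/m_0,m_0q)$ and leaves $\alpha$, $J$ and $\delta$ unchanged.

On mean-zero functions in $H^1$, put

$$D(\Phi,F):=\langle\nabla\Phi,\nabla F\rangle-\langle\Phi,F\rangle,\qquad D(F):=D(F,F).$$

This Hermitian form satisfies $0\le D(F)\le\|\nabla F\|^2$.

We call a function *additive* if it equals $\sum_jf_j(x_j)$ with mean-zero $f_j$. The additive functions form a reducing subspace for $L$. A product eigenbasis shows that $L\ge2$ on its orthogonal complement among the mean-zero functions.

**Lemma A1.** *Let $F\in\mathrm{Dom}(L_\alpha)$ have mean zero and norm one, let $\nu\in\mathbb R$, and suppose that*

$$\epsilon:=\|(L_\alpha-1-\mathrm i\alpha\nu)F\|\le1/100.$$

*Let $f$ be the orthogonal projection of $F$ onto the additive functions. Put $u=L^{-1}f$ and $r=4\sqrt{\epsilon/\theta}$. Then*

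$$D(u)\le D(f)\le\epsilon,\qquad0.7\le\|\nabla u\|^2\le\|f\|^2\le1,\qquad|\nu|\sqrt\epsilon\le r/3,$$

*and for every $\Phi\in H^1(\pi^{\otimes N})$,*

$$|\langle\nabla\Phi,J\nabla u\rangle-\mathrm i\nu\langle\Phi,u\rangle|\le r\|\nabla\Phi\|. \tag{A4}$$

**Proof.** We may assume that $\Phi$ has mean zero. By Equation (2),

$$|D(\Phi,F)+\alpha\langle\nabla\Phi,J\nabla F\rangle-\mathrm i\alpha\nu\langle\Phi,F\rangle|\le\epsilon\|\Phi\|. \tag{A5}$$

Take $\Phi=F$. Since $\langle\nabla F,J\nabla F\rangle$ is purely imaginary, we obtain $D(F)\le\epsilon$ and $\alpha|\nu|\le1.01\alpha+0.01$. These imply $D(f)\le\epsilon$ and $|\nu|\sqrt\epsilon\le r/3$. The bounds $D(u)\le D(f)$ and $\|\nabla u\|\le\|f\|$ follow from $L\ge1$.

We have $\mu(1-1/\mu)^2\le\mu-1$ for $\mu\ge1$, and $\mu\le2(\mu-1)$ for $\mu\ge2$. Hence the spectral theorem gives

$$\|\nabla(F-u)\|^2\le D(f)+2D(F-f)\le2\epsilon .$$

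In particular, $\|\nabla u\|^2\ge(1-\sqrt{0.02})^2\ge0.7$.

Finally, in Equation (A5) use $|D(\Phi,F)|\le\sqrt\epsilon\,\|\nabla\Phi\|$, and replace $F$ by $u$ in the other two terms. This proves Equation (A4) with the constant

$$\frac{\sqrt\epsilon+\epsilon+\alpha(1+|\nu|)\sqrt{2\epsilon}}{\alpha}\le\frac{1.2+3\alpha}{\alpha}\sqrt\epsilon\le r.\qquad\square$$

## Appendix B. Proof of Lemma 1

**Step 1: The potential splits.** The hypothesis implies that $f\in C^2$ and that $\nabla^2f=B\nabla^2U$ is symmetric. Thus

$$B\,\nabla^2U(x)=\nabla^2U(x)\,B^\top\quad\text{for all }x. \tag{A6}$$

Taking expectations shows that $B^\top$ is self-adjoint for the inner product defined by $\mathbb E\nabla^2U\succ0$. It is therefore diagonalizable over $\mathbb R$, and it has an eigenvalue $b\ne0$. Let $E$ be the corresponding eigenspace and $E'$ the sum of the other eigenspaces.

If $\xi\in E$ and $B^\top\xi'=b'\xi'$ with $b'\ne b$, Equation (A6) gives $(b-b')\,\xi\cdot\nabla^2U\xi'=0$. Hence $U=U_1+U_2$, where $U_1$ is invariant under translations in $E'$ and $U_2$ under translations in $E$.

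Let $Q$ be the orthogonal projection onto $Y=(E')^\perp$. It maps $E$ bijectively onto $Y$, and $U_1(x)=V(Qx)$ for a function $V$ on $Y$. Since $U_2$ is constant on $E$, the function $V$ has bounded Hessian and grows at least quadratically. Under $\pi$, the variable $y=Qx$ has density proportional to $e^{-V}$.

**Step 2: An equation for the factor.** For $\xi\in E$, we have $\xi\cdot\nabla f=\xi\cdot a+b\,\xi\cdot\nabla U_1$. Hence $f=a\cdot x+bU_1+f_2$, where $f_2$ is invariant under translations in $E$.

Restrict the equation $Lf=\lambda f$ to $x\in E$. There, $f_2$, $\nabla f_2$, $\Delta f_2$ and $\nabla U_2$ are constant. After dividing by $b$, we find constant vectors $p,p'\in Y$ such that

$$-\Delta V+|\nabla V|^2+p\cdot\nabla V=\lambda V+p'\cdot y+\mathrm{const}\quad\text{on }Y. \tag{A7}$$

By elliptic regularity, $V$ is smooth.

**Step 3: The factor is Gaussian.** Put $W=2V+p\cdot y$, and let $\mathbb E_W$ be the expectation for the density proportional to $e^{-W}$. Fix a unit vector $v\in Y$ and let $\psi=v\cdot\nabla W$, which is Lipschitz. Differentiating Equation (A7) along $v$ gives

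$$-\Delta\psi+\nabla W\cdot\nabla\psi=\lambda\psi+c$$

for a constant $c$. Since $e^{-W}$ has Gaussian tails, a cutoff argument yields

$$\mathbb E_W[\nabla\psi\cdot\nabla\phi]=\mathbb E_W[(\lambda\psi+c)\phi]$$

for every Lipschitz $\phi$. Integration by parts also gives $\mathbb E_W[\psi\phi]=\mathbb E_W[v\cdot\nabla\phi]$.

The choices $\phi=1$, $\phi=v\cdot y$ and $\phi=\psi$ give, in turn,

$$c=0,\qquad\mathbb E_W[v\cdot\nabla\psi]=\lambda,\qquad\mathbb E_W|\nabla\psi|^2=\lambda\,\mathbb E_W[v\cdot\nabla\psi]=\lambda^2 .$$

Therefore $\mathbb E_W|\nabla\psi-\lambda v|^2=0$. As $v$ was arbitrary, $\nabla^2V=\frac\lambda2I$.

Under $\pi$, the function $v\cdot x=v\cdot y$ thus has variance $2/\lambda$. Its gradient has length one, so the Poincaré inequality gives $2m_0/\lambda\le1$. $\square$

## Appendix C. Proof of Theorem 1

**Part (i).** Let $Ja=\mathrm i\nu a$ with $\mathcal S(a)\subset G$. By Equations (2) and (4),

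$$L_\alpha(a\cdot x)=(1+\mathrm i\alpha\nu)\,a\cdot\nabla U^{\otimes N}=(1+\mathrm i\alpha\nu)\,a\cdot x.$$

Hence $\|P_t\|\ge e^{-t}$. The reverse inequality always holds.

**Part (ii).** By Theorem A1 applied to $L_\alpha-1$, it suffices to bound

$$\theta^{-1}\|(L_\alpha-1-\mathrm i\alpha\nu)F\|$$

away from zero, uniformly over $\alpha>0$, $\nu\in\mathbb R$ and mean-zero unit vectors $F\in\mathrm{Dom}(L_\alpha)$. Suppose that this is impossible.

Lemma A1 then provides additive functions $u^{(n)}$ and numbers $\nu_n$ with $r_n\to0$ and $\epsilon_n\to0$. The functions are bounded in $H^1$, and $\|u^{(n)}\|^2\ge0.69$. Taking $\Phi=u^{(n)}$ in Equation (A4) shows that the $\nu_n$ are bounded.

Along a subsequence, $\nu_n\to\nu$, and $u^{(n)}\to u$ weakly in $H^1$ and strongly in $L^2$. The limit $u=\sum_ju_j(x_j)$ is nonzero and has $D(u)=0$, so $Lu_j=u_j$ for each $j$. Moreover,

$$\langle\nabla\Phi,J\nabla u\rangle=\mathrm i\nu\langle\Phi,u\rangle\quad\text{for all }\Phi\in H^1. \tag{A8}$$

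It follows that, almost everywhere,

$$\sum_{j,k}\nabla U(x_k)\cdot J_{kj}\nabla u_j(x_j)=\mathrm i\nu\sum_ju_j(x_j).$$

Put $a_j=\mathbb E\nabla u_j$ and $g_j=\nabla u_j-a_j$, and let $\mathbb E_j$ denote integration in $x_j$. For $j\ne k$, the operator $(1-\mathbb E_j)(1-\mathbb E_k)$ removes every term that does not depend on both $x_j$ and $x_k$. Since $\mathbb E\nabla U=0$, we are left with

$$\nabla U(x_k)\cdot J_{kj}g_j(x_j)+\nabla U(x_j)\cdot J_{jk}g_k(x_k)=0 .$$

Multiply by the vector $x_k$ and integrate in $x_k$. By Equation (A1),

$$J_{kj}g_j=-\mathbb E\big[x\,(J_{jk}g_k(x))^\top\big]\nabla U .$$

By Assumption 3, the stacked matrix $(J_{kj})_{k\ne j}$ has a left inverse. Hence $\nabla u_j=a_j+B_j\nabla U$ for a constant complex matrix $B_j$.

Apply Lemma 1 to the real and imaginary parts of $u_j$, with $\lambda=m_0=1$. It gives $B_j=0$. Thus $u=a\cdot x$ with $a\neq0$, and $\mathcal S(a)\subset G$ by Equation (4).

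Linear test functions in Equation (A8) now give $Ja=\mathrm i\nu(I_N\otimes C)a=\mathrm i\nu a$. This is the situation of part (i), a contradiction. $\square$

## Appendix D. Proof of Proposition 1

Choose a smooth $\varphi\ge0$ on $[0,\infty)$ with zero set $[0,1]\cup[2,3]$ and with $\varphi(\rho)=\rho^2$ for $\rho\ge4$. Let $U(x)=\beta\varphi(|x|)$ with $\beta\ge1$. Assumptions 1 and 2 hold. There is no Gaussian factor, because $\nabla^2U$ vanishes near the origin.

As $\beta\to\infty$, the measure $\pi$ converges in total variation to the uniform distribution on $\{U=0\}$. Take a Lipschitz test function equal to $0$ for $|x|\le1$ and to $1$ for $|x|\ge2$. Its Dirichlet energy tends to zero and its variance does not, so $m_0\to0$.

We have $x\cdot\nabla U\ge\beta(2|x|^2-c)$ with $c\geq0$ independent of $\beta$. For real $f$ with $\|f\|=1$, Equation (A2) then gives $\||x|f\|^2\le c+d+\|\nabla f\|^2$. Suppose that $f$ has mean zero on every sphere centered at the origin. The Poincaré inequality on spheres gives $\|f/|x|\|\le\|\nabla f\|$, and hence

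$$1\le\|f/|x|\|^2\,\||x|f\|^2\le\|\nabla f\|^2\,(c+d+\|\nabla f\|^2).$$

The Rayleigh quotient of such functions is therefore bounded below uniformly in $\beta$.

Spherical averaging commutes with $L$. So for large $\beta$, every eigenfunction $f$ with eigenvalue $m_0$ is radial. Then $\nabla f$ and $\nabla U$ are parallel, and $L_\alpha f=m_0f$ for every skew matrix $J$. $\square$

## Appendix E. Proofs for Universal Matrices

### Appendix E.1. Proof of Theorem 2

**Necessity.** The case $N=1$ is excluded by Proposition 1 when $d\ge2$, and by $J=0$ when $d=1$.

Every eigenvector $a$ has $\dim\mathcal S(a)\le2N$. If $dN$ is odd, then $J$ has a real null vector, for which $\dim\mathcal S(a)\le N$. So if condition (5) fails, some eigenvector has $\{0\}\ne\mathcal S(a)\ne\mathbb R^d$.

Take the Gaussian target with precision $1$ on $\mathcal S(a)$ and precision $2$ on its orthogonal complement. It is not isotropic, and $G=\mathcal S(a)$. By Theorem 1(i), $J$ does not accelerate it.

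**Sufficiency.** By Theorem 1, $J$ is universal if Assumption 3 holds and $\mathcal S(a)=\mathbb R^d$ for every eigenvector $a$.

Let $J$ have independent standard Gaussian entries above the diagonal. This law is equivalent to Lebesgue measure. Almost surely, the off-diagonal blocks are invertible and the eigenvalues are simple. Moreover, $J$ has the same law as $OJO^\top$ for an independent Haar orthogonal matrix $O$. Condition on $J$ and consider each of the finitely many eigendirections $Oa$.

For a nonzero eigenvalue, the real and imaginary parts of $Oa$ span a uniformly random plane in $\mathbb R^{dN}$. The space $\mathcal S(Oa)$ depends only on this plane. It therefore has the law of the span of $2N$ independent Gaussian vectors in $\mathbb R^d$.

A simple zero eigenvalue occurs only when $dN$ is odd. Its eigenvector can be taken real, and the same argument gives $N$ independent Gaussian vectors. Under condition (5), all these spans equal $\mathbb R^d$ almost surely. $\square$

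### Appendix E.2. Proof of Proposition 2

If $\zeta^n=-1$, then

$$\sum_{k>j}\zeta^k-\sum_{k<j}\zeta^k=\sum_{k=j+1}^{j+n-1}\zeta^k=\frac{1+\zeta}{1-\zeta}\,\zeta^j .$$

So $S_n$ has $n$ distinct algebraic eigenvalues, with eigenvectors $(\zeta^j)_{j=1}^n$. Since $\eta$ is transcendental, $J$ has simple spectrum. Its eigenvectors are the multiples of

$$(a_j)_l=R_{j,l}\,\zeta^j\xi^l,\qquad\zeta^N=\xi^d=-1,$$

where $R_{j,l}=\pm1$ are the diagonal entries of $R$.

Let $v\in\mathbb R^d$ be orthogonal to $\mathcal S(a)$. Then

$$\sum_{l\le bj}\xi^lv_l=\sum_{l>bj}\xi^lv_l,\qquad j=1,\dots,d/b.$$

The equation for $j=d/b$ says that the full sum vanishes. Hence all the partial sums on the left vanish.

For $b=1$, this gives $v=0$. For $b=2$, it gives $v_{2j-1}+\xi v_{2j}=0$ for every $j\le d/2$. In that case $d$ is even, so $\xi$ is not real, and again $v=0$. Thus $\mathcal S(a)=\mathbb R^d$.

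The off-diagonal blocks of $J$ are diagonal sign matrices, so Assumption 3 holds. Theorem 1 completes the proof. $\square$

## Appendix F. Proof of Theorem 3

We may assume that $s>0$ and $\delta_*>0$. By Theorem A1, it suffices to show that $\epsilon\ge\theta s^4\delta_*/600$ in the setting of Lemma A1, since this bound is immediate when $\epsilon>1/100$. We will prove

$$\delta_*\|\nabla u\|^2\le25r^2/s^4 . \tag{A9}$$

This is enough, because $\|\nabla u\|^2\ge0.7$ and $r^2=16\epsilon/\theta$.

Write $\sigma^2=\|C\|=1-\delta$, $a=\mathbb E\nabla u$ and $g=\nabla u-a$. Note that $\epsilon\le r^2/16$, $s\le1$ and $\delta_*\le\delta$.

**Step 1: Either $a$ or $g$ is small.** The diagonal blocks of $J$ vanish, so $\langle\nabla\Phi,J\nabla u\rangle=\langle\nabla\Phi,Ja\rangle$ for additive $\Phi$. Also, $\langle\Phi,u\rangle=\langle\nabla\Phi,\nabla u\rangle-D(\Phi,u)$. Lemma A1 gives

$$|\langle\nabla\Phi,Ja-\mathrm i\nu\nabla u\rangle|\le(r+|\nu|\sqrt\epsilon)\|\nabla\Phi\|\le\tfrac43r\|\nabla\Phi\|.$$

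Choosing $\Phi=(Ja)\cdot x-\mathrm i\nu u$ yields

$$|(J-\mathrm i\nu)a|^2+\nu^2\|g\|^2\le2r^2 .$$

If $|\nu|\ge s/2$, then $\|g\|^2\le8r^2/s^2$. In this case, $\delta|a|^2\le D(a\cdot x)\le2D(u)+2\|g\|^2$ implies

$$\delta\|\nabla u\|^2\le2\epsilon+3\|g\|^2\le25r^2/s^2,$$

and Equation (A9) follows. From now on, assume that $|\nu|<s/2$, so that $|a|^2\le8r^2/s^2$.

**Step 2: A test function on pairs of chains.** Let

$$\Phi=x\cdot Jg=\sum_{j\ne k}(J_0)_{kj}\,x_k\cdot g_j(x_j).$$

By Equation (A3), $\Phi\in H^1$. Its gradient is

$$\nabla\Phi=Jg-Z,\qquad Z_j=\nabla^2u_j(x_j)\sum_{k\ne j}(J_0)_{jk}x_k .$$

Each summand of $\Phi$ is a product of independent centered factors. Hence $\langle\Phi,u\rangle=0$ and $\mathbb E\nabla\Phi=0$, and Equation (A4) becomes

$$|\langle\nabla\Phi,Jg\rangle|\le r\|\nabla\Phi\|. \tag{A10}$$

Put $\rho_j=\sum_k(J_0)_{jk}^2\in[s^2,1]$ and $A=\sum_j\rho_j\|f_j\|^2$, where $f_j=Lu_j$. Then $A\ge s^2\|\nabla u\|^2$. By independence,

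$$\|Jg\|^2=\sum_j\rho_j\big(\|\nabla u_j\|^2-|a_j|^2\big).$$

The spectral theorem gives $0\le\|f_j\|^2-\|\nabla u_j\|^2\le D(f_j)$. Since $\epsilon+|a|^2\le9r^2/s^2$, we obtain

$$A-9r^2/s^2\le\|Jg\|^2\le A. \tag{A11}$$

The vector $\sum_k(J_0)_{jk}x_k$ is independent of $x_j$ and has covariance $\rho_jC$. Equation (A3) gives $\mathbb E\|\nabla^2u_j\|_F^2\le(1+\kappa)\|f_j\|^2$, so

$$\|Z\|^2\le\sigma^2\sum_j\rho_j\,\mathbb E\|\nabla^2u_j\|_F^2\le\sigma^2(1+\kappa)A. \tag{A12}$$

**Step 3: Case (a).** By Equation (A10),

$$\|Jg\|^2-\|Z\|^2=2\,\mathrm{Re}\langle\nabla\Phi,Jg\rangle-\|\nabla\Phi\|^2\le r^2.$$

Here $\delta_*=1-\sigma^2(1+\kappa)$. Equations (A11) and (A12) therefore give $\delta_*A\le10r^2/s^2$, which implies Equation (A9).

**Step 4: Case (b).** Let $H_j=\mathbb E\nabla^2u_j$. Independence and integration by parts give

$$\langle Z,Jg\rangle=\sum_{j,k}(J_0)_{jk}^2\,\langle H_jx,\nabla u_k\rangle=\sum_{j,k}(J_0)_{jk}^2\,\big\langle\tfrac12x\cdot H_jx,\,f_k\big\rangle,$$

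where the inner products in the sums are taken in $L^2(\pi)$. By the definition of $q$ and the Cauchy–Schwarz inequality,

$$|\langle Z,Jg\rangle|\le q\Big(\sum_j\rho_j\|H_j\|_F^2\Big)^{1/2}A^{1/2}\le q\sqrt{1+\kappa}\,A\le A/2 .$$

Equations (A11) and (A12) also give $\|\nabla\Phi\|^2\le4(1+\kappa\sigma^2)A$. Substituting into Equation (A10), we get

$$\frac A2-\frac{9r^2}{s^2}\le2r\sqrt{(1+\kappa\sigma^2)A}\le\frac A4+4(1+\kappa\sigma^2)r^2 .$$

Thus $A\le52(1+\kappa\sigma^2)r^2/s^2$. Hence $\delta_*A\le18r^2/s^2$, which again implies Equation (A9). $\square$

## Appendix G. Proof of Theorem 4

**Case $\delta\le1/2$.** Let $v$ be a top eigenvector of $C$, and let $J_0c=\mathrm i\nu c$ with $c\neq0$, so that $|\nu|\le1$. Normalize $F=\sum_jc_j\,v\cdot x_j$ to have norm one. Then $D(F)=\delta/(1-\delta)\le2\delta$ and $J\nabla F=\mathrm i\nu\nabla F$.

For $Y_t=e^{(1+\mathrm i\alpha\nu)t}P_tF$, Equation (2) gives

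$$\frac d{dt}\langle F,Y_t\rangle=-(1+\mathrm i\alpha\nu)D(F,Y_t),\qquad\frac d{dt}\|Y_t\|^2=-2D(Y_t).$$

Put $n=\|Y_t\|\le1$. Applying the Cauchy–Schwarz inequality to $D$ and then in time, we obtain

$$(1-n)^2\le|1-\langle F,Y_t\rangle|^2\le(1+\alpha^2)D(F)\,t\,\frac{1-n^2}2\le\tau(1-n^2).$$

Hence $e^t\|P_t\|\ge n\ge(1-\tau)/(1+\tau)$.

**Case $\delta>1/2$.** Take $F$ with $LF=F$ and $\|F\|=1$, and let $Y_t=P_tF$. Then

$$\Big|\frac d{dt}\langle F,Y_t\rangle\Big|\le\sqrt{1+\alpha^2}\,\|\nabla Y_t\|,\qquad\frac d{dt}\|Y_t\|^2=-2\|\nabla Y_t\|^2.$$

With $n=\|Y_t\|$, the same argument gives $(1-n)^2\le\frac12(1+\alpha^2)t(1-n^2)\le\tau(1-n^2)$. Since $e^t\|P_t\|\ge n$, Equation (7) follows. $\square$
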